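# The Price of Changing Rewards in Adversarial Imitation Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial imitation learning (AIL) solves a sequence of reinforcement learning (RL) problems with changing rewards. Xu et al. showed that, under general function approximation, the whole sequence can cost about as much as one RL problem. At constant horizon, their model-free OPT-AIL uses $\widetilde O(d(\log\mathcal N(\mathcal Q)+\log\mathcal N(\mathcal R))/\varepsilon^2)$ interactions, where $d$ is a generalized eluder coefficient strengthened to cover changing rewards. We show that this guarantee cannot be extended to the standard coefficient, which treats one reward at a time. We construct MDPs of horizon four with an $n$-dimensional convex reward class and a Bellman-complete value class. Every reward has standard coefficient $\widetilde O(d)$, yet every algorithm needs $\widetilde\Omega(n\,d\log\mathcal N(\mathcal Q)/\varepsilon^2)$ interactions, however many demonstrations it receives. The sum of the two log covering numbers thus becomes a product. The bound is attained by restarting RL from scratch inside a cutting-plane loop. For model-based AIL, the standard coefficient suffices and no product appears.

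**Keywords:** Imitation learning, general function approximation, generalized eluder coefficient, lower bounds.

## 1 Introduction

Imitation learning (IL) builds a policy from expert demonstrations when the reward is unknown. AIL does so by alternating two steps. It finds a reward under which the expert beats the learner, and it improves the learner by RL on that reward. Early methods solved each RL subproblem in full [2, 3]. Modern methods update the reward after every episode and reuse all past data, in the hope of paying for exploration only once.

Xu et al. [1] proved that this hope is justified under general function approximation. Their analysis uses the generalized eluder coefficient (GEC) of Zhong et al. [4], with one modification. The original coefficient concerns a single reward, whereas Assumption 4 of [1] ranges over all sequences of rewards. We write $d_{\rm fix}$ for the first and $d_{\rm chg}$ for the second. The second can be exponentially larger (Proposition 1), which raises the following question.

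> If every reward in the class gives an easy RL problem, is imitation about as easy as one RL problem?

The answer depends on whether the learner approximates values or transitions, as Table 1 shows.

**Table 1.** Interaction complexity at constant horizon, up to logarithmic factors. Here $n$ is the reward dimension and $\ell\ge n$ bounds the log covering number of the value class. The bounds of [1] exclude its optimization errors.

| Setting | Result | Interaction complexity |
|---|---|---|
| Model-free | OPT-AIL [1] | $\widetilde O(d_{\rm chg}(\ell+n)/\varepsilon^2)$ |
| Model-free | **Lower bound, Theorem 1(a)** | $\widetilde\Omega(d_{\rm fix}\,\ell\,n/\varepsilon^2)$ |
| Model-free | Upper bound, Theorem 2 | $\widetilde O(d_{\rm fix}\,\ell\,n/\varepsilon^2)$ |
| Model-based | OPT-AIL [1] | $\widetilde O(d_{\rm chg}\log\lvert\mathcal P\rvert/\varepsilon^2)$ |
| Model-based | Upper bound, Theorem 3 | $\widetilde O((d_{\rm fix}\log\lvert\mathcal P\rvert+n)/\varepsilon^2)$ |

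Placing $n$ RL problems side by side does not prove the lower bound. A convex class contains the average of their rewards, and the optimal Q-function for that average encodes all $n$ solutions. So $\ell$ grows by the same factor as the cost. We need problems that must all be solved in order to imitate, although only a few of them affect the optimal Q-function of any one reward.

This paper makes three contributions.

1. Our main result is a lower bound for all algorithms, showing that model-free imitation can cost as much as $\widetilde\Omega(n)$ separate RL problems.
2. We match it with a classical double loop. Under the standard coefficient, sharing data between RL subproblems therefore gains at most logarithmic factors in the worst case.
3. We show that model-based AIL does not need the strengthened coefficient.

## 2 Related Work

### 2.1 Adversarial Imitation Learning

The closest work is [1]. Li et al. [5] give second-order guarantees for model-based AIL, together with lower bounds. Zhou et al. [6] obtain fast rates for a regularized objective under a generalized eluder dimension condition. Viano et al. [7] show that reward realizability alone is insufficient for IL. Swamy et al. [8] show that the RL subproblems can be exponentially expensive, whereas all of ours are cheap.

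A factor of the reward dimension is known in preference-free exploration [9], where the learner must prepare for every reward. Our learner needs only one policy for one expert. We know of no earlier IL lower bound in which the reward dimension multiplies both the exploration coefficient and the entropy of a value class that is complete for all rewards.

Cutting-plane methods with an RL oracle appear in [10, 11]. Theorem 2 adapts that idea, and its role is to show that Theorem 1 is tight.

### 2.2 General Function Approximation in Reinforcement Learning

The GEC [4] underlies the optimism-regularized method of Liu et al. [12], on which OPT-AIL builds. Theorem 3 adapts the optimistic posterior sampling of Zhang [13] and Agarwal and Zhang [14], treating the reward as a context.

Our construction borrows three devices: Shamir's secret sharing [15], sequentially revealed secrets as in Nemirovski's lower bound for parallel optimization [16], and the hiding of transitions in a large state space that the value class ignores [17].

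## 3 Preliminary

### 3.1 Markov Decision Process

We consider episodic MDPs with horizon $H$, initial state $s_1$, unknown transitions $P^\star$ and per-step rewards in $[0,1]$. For a reward $r$, let $V^\pi_r$ be the value of $\pi$, $V^\star_r$ the optimal value, and $\mathcal T^r_h$ the Bellman optimality operator. The optimal value in a model $P$ is $V^\star_{P,r}$.

### 3.2 Imitation Learning

The learner receives $N$ trajectories of an expert $\pi^{\rm E}$ and runs $K$ episodes. It never observes rewards. It outputs a policy $\bar\pi$, which may be a mixture or depend on the history. The *imitation gap* is $V^{\pi^{\rm E}}_{r^{\rm true}}-V^{\bar\pi}_{r^{\rm true}}$. We write $\widehat V^\pi_r$ for the average return under $r$ of sampled trajectories of $\pi$.

### 3.3 AIL with General Function Approximation

Function classes are products over steps, and $\mathcal N_\rho(\mathcal F)$ is the largest sup-norm covering number among the factors $\mathcal F_h$. We use the assumptions of [1] and add convexity of $\mathcal R$, which only strengthens the lower bound.

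**Assumption 1.** The reward class $\mathcal R$ is convex and contains $r^{\rm true}$.

**Assumption 2 (model-free).** The class $\mathcal Q$ has values in $[0,H]$. For every $r\in\mathcal R$, it contains the optimal Q-function and satisfies $\mathcal T^r_h\mathcal Q_{h+1}\subseteq\mathcal Q_h$, where $\mathcal Q_{H+1}=\{0\}$.

**Assumption 3 (model-based).** The transition class $\mathcal P$ contains $P^\star$.

For $f\in\mathcal Q$ with greedy policy $\pi_f$, define the prediction error and the discrepancy by

$$\Delta_r(f)=\max_a f_1(s_1,a)-V_r^{\pi_f},\qquad D_r(f,\pi)=\mathbb E_\pi\sum_h(f_h-\mathcal T_h^rf_{h+1})^2(s_h,a_h).$$

For $P\in\mathcal P$ with optimal policy $\pi_{P,r}$, use instead $\Delta_r(P)=V^\star_{P,r}-V_r^{\pi_{P,r}}$ and

$$D_r(P,\pi)=\mathbb E_\pi\sum_h\sum_{s'}\Big(\sqrt{P_h(s'|s_h,a_h)}-\sqrt{P^\star_h(s'|s_h,a_h)}\Big)^2.$$

**Definition 1.** For a tolerance $\eta>0$, $d_{\rm chg}(\eta)$ is the least $d$ such that, for all $K$, all rewards $r^k\in\mathcal R$ and all hypotheses $f^k$ with induced policies $\pi^k$,

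$$\sum_{k=1}^K\Delta_{r^k}(f^k)\le\Big(d\sum_{k=1}^K\sum_{i<k}D_{r^k}(f^k,\pi^i)\Big)^{1/2}+\sqrt{dHK}+\eta HK.\tag{1}$$

The coefficient $d_{\rm fix}(\eta)$ is the least $d$ for which (1) holds whenever $r^1=\dots=r^K$.

The first is the coefficient of [1], which uses it at a tolerance of order $\varepsilon/H$. The second is the largest value over $\mathcal R$ of the coefficient of [4], up to a constant in the burn-in term. In both, hypotheses range over the entire class.

**Proposition 1.** For all large $n$, there is an instance with $H=4$ satisfying Assumptions 1 and 2, with reward dimension at most $n$ and $\log\mathcal N_\rho(\mathcal Q)=O(n\log(2/\rho))$, such that for all $\eta\le1/100$,

$$d_{\rm fix}(\eta)=O(n\log(e/\eta)),\qquad d_{\rm chg}(\eta)\ge e^{\Omega(n)}.$$

## 4 A Lower Bound for Model-free Imitation

### 4.1 Instance Description

The environment holds a password of $T$ symbols. Imitation needs the whole password, and the symbols can only be learned in order. For any known reward, however, learning one symbol is enough to act almost optimally.

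**Parameters.** Fix integers $\ell\ge n$ and reals $d\ge1$, $\varepsilon\le1/16$ with $d\ge16n^3\varepsilon^2$. Let $\Lambda=\log(d\ell/\varepsilon)$, and let $\mathbb F$ be a field whose size is a power of two in $[e^{3\Lambda},2e^{3\Lambda}]$. Take integers $T\ge1$ and $1/\gamma\ge100$ with $100\Lambda T/\gamma^2\le n$. Set

$$p=4\varepsilon,\qquad q=\frac{p^2T}{d},\qquad q_0=\frac{p^2}{dT},\qquad K_0=\frac{Td\ell}{100p^2}.$$

Since $pn^{3/2}\le\sqrt d$ and $T/\gamma^2\le n\le \ell$, we have

$$p\gamma^{-2}\sqrt n\le\sqrt d,\qquad q_0\le q\le\gamma p,\qquad|\mathbb F|\ge\max\{2(\ell+T),\ 100(K_0+1)T/\gamma\}.\tag{2}$$

**Reward class.** Lemma 5 provides vectors $e_\sigma\in\{0,1\}^b$ for $\sigma\in\mathbb F$, with $b\le100\Lambda/\gamma^2$. Each has $L$ ones, and distinct vectors have inner product at most $\gamma L$. Let

$$\Theta=(\operatorname{conv}\{e_\sigma\})^T\subseteq[0,1]^{n_0},\qquad n_0=Tb\le n,\qquad\theta_s(\sigma)=\langle\theta_s,e_\sigma\rangle/L\in[0,1].$$

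If $\theta_s=\sum_\sigma w_\sigma e_\sigma$ is a convex combination, then $\theta_s(\sigma)\le w_\sigma+\gamma$. Hence

$$\sum_\sigma(\theta_s(\sigma)-\gamma)_+\le1.\tag{3}$$

The horizon is four, and only step 4 has rewards. Each state at step 4 carries a *menu*, a finite list of affine maps $\Theta\to[0,1]$. The action selects a map, and the reward $r_\theta$ is that map evaluated at $\theta$. The *value* of a menu is the maximum of its maps. The class $\mathcal R=\{r_\theta:\theta\in\Theta\}$ is convex and has dimension at most $n$.

**Transitions.** A model $P$ consists of a password $z\in\mathbb F^T$, a *door* $\omega:[\Xi]\to[100]$ with $\Xi=\lceil100(N+K_0)\rceil$, and polynomials

$$g_m(X)=z_mX^\ell+\tilde g_m(X)\quad(m\in[T]),\qquad g_0(X)=\sum_{s=1}^Tz_sX^{\ell+s-1}+\tilde g_0(X).$$

Here $\tilde g_0,\dots,\tilde g_T$ are arbitrary polynomials of degree less than $\ell$. The family contains every such model.

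Step 1 leads to a uniform state $\xi\in[\Xi]$, where the agent chooses $c\in[100]$. Nature then draws one of four branches, independently of $\xi$ and $c$, which determines the state at step 3. Unlisted actions duplicate listed ones, and empty minima equal 1.

**A. Payoff** (probability $p$). If $c=\omega(\xi)$, the state is *open*, and every action leads to the *goal*, whose menu is $\{1\}$. Otherwise the state is *closed*, and the agent submits $u\in\mathbb F^T$. Let $J=\{s:u_s=z_s\}$. If $J=[T]$, the agent reaches the goal. If not, it reaches the state $(u,J)$, with menu

$$\{0\}\cup\{(1-\gamma)(1-\theta_s(u_s)):s\in J\}.$$

**B. Query** (probability $q$). The state $(m,j,S,S')$ is uniform on $[T]\times\mathbb F\times2^{\mathbb F}\times2^{\mathbb F}$. We call $m$ its *label*. The agent may skip, which gives the menu $\{0\}$. Or it may submit $u\in\mathbb F^T$ and a list $y\subseteq\mathbb F$ with $|y|\le1/\gamma$. The next state then records $m,u,y$ and

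$$\begin{aligned}\mathrm{pass}&=\mathbf 1\{u_s=z_s\text{ for all }s<m\},\\ \mathrm{hit}&=\mathbf 1\{z_m\in y\}\,(1+\mathbf 1\{z_m\in S\}),\\ \mathrm{hint}&=\mathrm{pass}\cdot\mathbf 1\{\mathrm{hit}=0\}\cdot\mathbf 1\{g_m(j)\in S'\}.\end{aligned}$$

Define

$$B_\theta=\max\Big\{\gamma,\max_{\sigma\notin y}\theta_m(\sigma)\Big\}-\frac12\min_{s<m}\theta_s(u_s)\in[-\tfrac12,1].$$

Let $G_\theta=B_\theta$ if $\mathrm{hint}=1$, and $G_\theta=\max\{B_\theta,0\}$ otherwise. The menu has value

$$\frac1{10}\Big[3+\sum_{\sigma\in y}(\theta_m(\sigma)-2\gamma)+2\,\mathrm{hit}+\mathrm{pass}+\frac12G_\theta\Big].\tag{4}$$

This is a maximum of finitely many affine maps. The sum over $y$ lies in $[-2,1]$ by (3), so each map takes values in $(0,1)$.

**C. Broadcast** (probability $q_0$). The state $(j,S)$ is uniform on $\mathbb F\times2^{\mathbb F}$. The agent may skip, which gives the menu $\{0\}$. Or it may listen, which gives the constant menu $\{\frac12+\frac12\mathbf 1\{g_0(j)\in S\}\}$.

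**D. Meter** (the remaining probability, at least $1/2$). The state is a uniform coordinate $i\in[n_0]$. It leads to the menu whose only map is the $i$-th coordinate of $\theta$.

All maps are $(1/\gamma)$-Lipschitz in the sup norm, and those of branch A are 1-Lipschitz.

**Value class.** For a state and action at step 3, let $Q^{P,\theta}$ be the value at $\theta$ of the menu they reach in model $P$. Set $\mathcal Q_4=\mathcal R_4$, and let $\mathcal Q_3$ contain all the functions $Q^{P,\theta}$. Let $\mathcal Q_1$ and $\mathcal Q_2$ consist of the constants in $[0,1]$.

**Expert and true reward.** The expert plays $c=\omega(\xi)$, skips in branches B and C, and takes fixed actions elsewhere. The true reward has parameter $\theta^\star=(e_{z_1},\dots,e_{z_T})$.

### 4.2 Theoretical Analysis

**Theorem 1 (Lower bound).** There are absolute constants $c,C>0$ with the following property. Let $\alpha\in(0,1]$, $\varepsilon\in(0,1/16]$ and $d\ge1$. Let $N$ and $\ell\ge n$ be integers, and put $\Lambda=\log(d\ell/\varepsilon)$. Suppose that $n\ge C\Lambda/\alpha^2$ and $d\ge16n^3\varepsilon^2$. In each case below, there are classes $\mathcal R,\mathcal Q$ and a family of instances with $H=4$ such that:

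1. Every instance satisfies Assumptions 1 and 2, and its expert is deterministic and $(\varepsilon/10)$-optimal.
2. $\mathcal R$ has dimension at most $n$, and $\log\mathcal N_\rho(\mathcal Q)\le C\ell(\Lambda^2+\log(1/\rho))$ for all $\rho\in(0,1]$.
3. Every instance has $d_{\rm fix}(\eta)\le Cd\log(e/\eta)$ for all $\eta\in I$, however greedy ties are broken.
4. Every algorithm that uses $N$ demonstrations and at most $K_0$ episodes has, on some instance, imitation gap above $\varepsilon$ with probability at least $9/10$.

The two cases are

$$\text{(a)}\ \ I=[\alpha\varepsilon,1],\ \ K_0\ge c\alpha^2\frac n\Lambda\cdot\frac{d\ell}{\varepsilon^2};\qquad\qquad\text{(b)}\ \ I=(0,1],\ \ K_0\ge c\sqrt{\frac n\Lambda}\cdot\frac{d\ell}{\varepsilon^2}.$$

All proofs are in Appendix A.

**Remark 1.** Case (a) takes the tolerance proportional to $\varepsilon$, as [1] does, and is tight by Theorem 2. Case (b) shows that a polynomial loss remains even if the coefficient is small at every tolerance. The parameter range includes both constant $d$ with small $\varepsilon$ and constant $\varepsilon$ with large $d$. So no dependence on $\varepsilon$ can rescue a bound that is nearly linear in $d_{\rm fix}(\log\mathcal N(\mathcal Q)+\log\mathcal N(\mathcal R))$.

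**Remark 2.** Here is why each reward is easy. Call position $s$ *heavy* if $\theta_s(z_s)>5\gamma$. By (3), the reward confines the symbol at a heavy position to a short list, which branch B can check. At the first position that is not heavy, the correct symbol earns almost as much in branch A as the goal does. Only that symbol has to be learned from hints. Under $\theta^\star$, all these substitutes for the goal are worthless.

The other components have supporting roles. The meter exposes hypotheses built for a different reward, the broadcast handles small tolerances, and the door keeps the password out of the demonstrations.

## 5 Upper Bounds under the Standard Coefficient

### 5.1 Model-free Imitation

Put $\beta=\varepsilon/(13H)$. Suppose every reward in $\mathcal R$ is within sup distance $\beta$ of an affine space $E$ of dimension at most $n$. By Lemma 7, such a space exists whenever $n>H\log_2\mathcal N_{\beta/(2n)}(\mathcal R)$.

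**Algorithm 1.** Start with $W_1=\{v\in E:\operatorname{dist}(v,\mathcal R)<2\beta\}$. For $j=1,\dots,M$, where $M=\lceil3n\log(1/\beta)\rceil$:

1. Let $v^j$ be the centroid of $W_j$, and choose $r^j\in\mathcal R$ within $2\beta$ of it.
2. Run model-free OPT-AIL from scratch with the reward class $\{r^j\}$, obtaining $\pi^j$.
3. Roll out $\pi^j$ and form the linear function $L_j(v)=\widehat V_v^{\pi^j}-\widehat V_v^{\pi^{\rm E}}$.
4. Set $W_{j+1}=\{v\in W_j:L_j(v)\le L_j(v^j)\}$.

Output the mixture of the $\pi^j$ whose weights $w$ maximize $\inf_{r\in\mathcal R}\sum_jw_jL_j(r)$.

**Theorem 2 (Model-free upper bound).** Under Assumptions 1 and 2, let $\varepsilon,\delta\in(0,1)$ and $d=\max\{1,d_{\rm fix}(\beta/4)\}$. Let $\rho=c\varepsilon^2/(H^3d)$ for a small absolute constant $c$. Algorithm 1 has imitation gap at most $\varepsilon$ with probability at least $1-\delta$, using

$$N=O\Big(\frac{H^2\log(2H\mathcal N_\rho(\mathcal R)/\delta)}{\varepsilon^2}\Big),\qquad K=\widetilde O\Big(n\cdot\frac{H^4d\log(2\mathcal N_\rho(\mathcal Q)/\delta)+H^2\log\mathcal N_\rho(\mathcal R)}{\varepsilon^2}\Big).$$

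**Remark 3.** Take $H=4$ and $\alpha=1/208$. Theorems 1(a) and 2 then identify the minimax interaction complexity as $\widetilde\Theta(nd\ell/\varepsilon^2)$ throughout the range of Theorem 1. Theorem 2 is also polynomial on the instances of Proposition 1, where the bound of [1] is exponential.

### 5.2 Model-based Imitation

**Algorithm 2.** For each $h$, run Hedge over a $\rho$-cover of $\mathcal R_h$, using the step-$h$ part of the losses $\widehat V_r^{\pi^i}-\widehat V_r^{\pi^{\rm E}}$ for $i<k$. Let $r^k_h$ be the weighted mean of the cover. In episode $k$, draw $P^k$ from

$$\nu_k(P)\propto\exp\sum_{i<k}\Big(\lambda V^\star_{P,r^i}+\frac1{2H}\sum_h\log P_h(s^i_{h+1}|s^i_h,a^i_h)\Big)$$

and run $\pi^k=\pi_{P^k,r^k}$. Output the uniform mixture of the $\pi^k$.

**Theorem 3 (Model-based upper bound).** Suppose Assumptions 1 and 3 hold and $\mathcal P$ is finite. Let $\varepsilon\in(0,1)$, $d=d_{\rm fix}(\varepsilon/(4H))$, and $\rho=c\varepsilon/H$ for a small absolute constant $c$. With $\lambda^2=\log(2|\mathcal P|)/(K(H^2+Hd))$, Algorithm 2 has expected imitation gap at most $\varepsilon$ once

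$$N\gtrsim\frac{H^2\log(2\mathcal N_\rho(\mathcal R))}{\varepsilon^2},\qquad K\gtrsim\frac{(Hd+H^2)\log(2|\mathcal P|)+H^2\log(2\mathcal N_\rho(\mathcal R))}{\varepsilon^2}.$$

**Remark 4.** One model answers the questions posed by all rewards, so it has to be learned only once. A value function answers only one of them. In the hard family, a model contains $T+1$ polynomials, while each Q-function depends on only $O(\log(1/\gamma))$ of them.

## 6 Conclusion

We determined the cost of replacing the changing-reward coefficient in OPT-AIL by the standard one. At constant horizon and up to logarithms, it is a factor of the reward dimension for model-free learning. Model-based learning pays no such factor.

The results are information-theoretic, and they do not settle the dependence on $H$. When the coefficient is small at every tolerance, we locate the model-free factor only between $\sqrt n$ and $n$. We also do not know whether the lower bound holds for exactly optimal experts or outside the parameter range of Theorem 1.

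## Appendix A: Omitted Proofs

### A.1 Proof of Theorem 1

We use three lemmas about the family of Section 4.1. They are proved in Appendices A.4 to A.6.

**Lemma 1 (Completeness and size).** Assumption 2 holds in every model, and for $\rho\le1$,

$$\log\mathcal N_\rho(\mathcal Q)\le n\log\frac2{\gamma\rho}+\ell\Big(2+\log_2\frac1\gamma\Big)\log|\mathbb F|.$$

**Lemma 2 (Fixed-reward coefficient).** In every model, $d_{\rm fix}(\eta)\le3\cdot660^2\,d\log(e/\eta)$ for all $\eta\in[124\gamma p,1]$. If $T\le\gamma^{-2}$, the bound holds for all $\eta\in(0,1]$.

**Lemma 3 (Hardness of reaching the goal).** Let $\chi(\pi)$ be the probability that $\pi$ reaches the goal, given branch A. If the model is uniformly random, every algorithm with $N$ demonstrations and at most $K_0$ episodes has $\mathbb E\chi(\bar\pi)\le1/20$.

For case (a), take $1/\gamma=\lceil500/\alpha\rceil$ and $T=\lfloor\gamma^2n/(100\Lambda)\rfloor$. Then $124\gamma p\le\alpha\varepsilon$. For case (b), take $1/\gamma=\lfloor(n/(100\Lambda))^{1/4}\rfloor$ and $T=\gamma^{-2}$. For large $C$, both choices are admissible and give the stated bounds on $K_0$. Since $1/\gamma\le n\le\ell$ and $\log|\mathbb F|\le4\Lambda$, Lemmas 1 and 2 give the assumptions in item 1, as well as items 2 and 3.

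Under $\theta^\star$, every menu of branch A other than the goal has value zero. All policies earn the same amount in branch D, and the expert has $\chi=1$. Hence every policy $\pi$ satisfies

$$V^{\pi^{\rm E}}_{r^{\rm true}}-V^\pi_{r^{\rm true}}\ge p(1-\chi(\pi))-q-q_0\ge p(1-\chi(\pi))-2\gamma p.$$

In particular, the expert's suboptimality is at most $2\gamma p<\varepsilon/10$.

By Lemma 3 and Markov's inequality, $\chi(\bar\pi)\le1/2$ with probability at least $9/10$. On that event the gap is at least $0.48p>\varepsilon$. This holds on average over the model, so it holds for some model. ∎

### A.2 Proof of Theorem 2

We use two published results.

- Lemma 3 of [1], applied to the class $\{r\}$, concerns $K_1$ episodes of model-free OPT-AIL with optimization error $\varepsilon^Q_{\rm OPT}$ and regularization $\lambda$. If $d\ge d_{\rm fix}(\eta)$, then with probability at least $1-\delta'$ its output $\pi$ satisfies
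$$V_r^{\pi^{\rm E}}-V_r^\pi\le\frac{57H^4\log(4K_1H\mathcal N_\rho(\mathcal Q)/\delta')+57K_1H^3\rho+\varepsilon^Q_{\rm OPT}}\lambda+\frac{\lambda d}{2K_1}+\sqrt{\frac{dH}{K_1}}+\eta H.$$
- By Grünbaum's theorem [18], a halfspace whose boundary contains the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.

Take $\eta=\beta/4$, $\delta'=\delta/(3M)$ and negligible optimization error, and optimize $\lambda$. The first bound is then at most $H\beta$ with $K_1=\widetilde O(H^4d\log(2\mathcal N_\rho(\mathcal Q)/\delta)/\varepsilon^2)$.

Use $O(H^2\log(2MH\mathcal N_\rho(\mathcal R)/\delta)/\varepsilon^2)$ rollouts for each $L_j$. The total number of episodes is then as claimed. Apply Hoeffding's inequality to a cover of each $\mathcal R_h$. With probability at least $1-\delta$, all RL calls succeed and

$$|L_j(r)-(V_r^{\pi^j}-V_r^{\pi^{\rm E}})|\le H\beta\qquad\text{for all }j\text{ and all }r\in\mathcal R.$$

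On this event, $L_j(r^j)\ge-2H\beta$. Since $L_j$ is $2H$-Lipschitz, $L_j(v^j)\ge-6H\beta$.

Suppose some $r\in\mathcal R$ has $\max_jL_j(r)<-12H\beta$. Choose $v\in E$ within $\beta$ of $r$. Then $v\in W_1$, and $L_j(v)<-10H\beta$ for all $j$. The set $W_1$ is convex with diameter at most 2, so every $L_j$ is below $-6H\beta$ on $v+\beta(W_1-v)$. This set survives all cuts, and its relative volume is at least $\beta^n$.

Each $L_j$ is nonconstant on $E$, because $L_j(v)<L_j(v^j)$. Grünbaum's theorem therefore bounds the surviving relative volume by $(1-1/e)^M<\beta^n$, a contradiction.

Thus $\inf_r\max_jL_j(r)\ge-12H\beta$. By the minimax theorem, the output weights satisfy $\sum_jw_jL_j(r)\ge-12H\beta$ for every $r\in\mathcal R$. The imitation gap is at most $13H\beta=\varepsilon$. ∎

### A.3 Proof of Theorem 3

Convexity gives $r^k\in\mathcal R$. As in Lemma 1 of [1], write the gap as the policy error $\frac1K\sum_k(V_{r^k}^{\pi^{\rm E}}-V_{r^k}^{\pi^k})$ plus a reward error.

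The reward $r^k$ is fixed before episode $k$, so the learner's sampled returns are conditionally unbiased. The expected reward error is therefore at most Hedge's average regret against $r^{\rm true}$ plus $2\,\mathbb E\sup_r|\widehat V_r^{\pi^{\rm E}}-V_r^{\pi^{\rm E}}|$. This is

$$O\Big(H\sqrt{\log(2\mathcal N_\rho(\mathcal R))\,(1/K+1/N)}+H\rho\Big),$$

which is at most $\varepsilon/2$ under the stated conditions.

For the policy error, let $\eta=\varepsilon/(4H)$ and $\bar D_k=\mathbb E_{P,P'\sim\nu_k}D_{r^k}(P,\pi_{P',r^k})$. Apply (1) with the fixed reward $r^k$ to a sequence of independent draws from $\nu_k$. Take expectations, divide by the length, and let the length tend to infinity. This gives

$$\mathbb E_{P\sim\nu_k}\Delta_{r^k}(P)\le\sqrt{d\bar D_k/2}+\eta H\le\frac{\bar D_k}{2eH\lambda}+\lambda Hd+\eta H.\tag{5}$$

Let $a_k(P)=\lambda(V^\star_{P,r^k}-V^\star_{r^k})$, so that $|a_k|\le\lambda H\le1$. Define

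$$Y_k(P)=a_k(P)+\frac1{2H}\sum_h\log\frac{P_h}{P_h^\star}(s^k_{h+1}|s^k_h,a^k_h).$$

Condition on the past and on $\pi^k$. Jensen's inequality over $h$ yields

$$\mathbb Ee^{Y_k(P)}\le e^{a_k(P)}\Big(1-\frac{D_{r^k}(P,\pi^k)}{2H}\Big)\le1+a_k(P)+\lambda^2H^2-\frac{D_{r^k}(P,\pi^k)}{2eH}.$$

Since $Y_k(P^\star)=0$, telescoping gives $\sum_k\log\mathbb E_{P\sim\nu_k}e^{Y_k(P)}\ge-\log|\mathcal P|$. Using $\log x\le x-1$, we obtain

$$\sum_k\mathbb E\Big[V^\star_{r^k}-V^\star_{P^k,r^k}+\frac{\bar D_k}{2eH\lambda}\Big]\le\frac{\log|\mathcal P|}\lambda+\lambda H^2K.$$

Add (5) and use $V_{r^k}^{\pi^{\rm E}}\le V^\star_{r^k}$. The expected policy error is at most $\log|\mathcal P|/(\lambda K)+\lambda(H^2+Hd)+\varepsilon/4\le\varepsilon/2$. ∎

### A.4 Proof of Lemma 1

Fix a model $P$. The backup at step 4 is a member of $\mathcal R_4=\mathcal Q_4$. The backup of $r_\theta$ at step 3 is $Q^{P,\theta}\in\mathcal Q_3$.

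Every member of $\mathcal Q_3$ has maximum 1 at both the open and the closed state. Its backup at step 2 is therefore a constant, whatever the door. Constants back up to constants. This proves completeness, and realizability follows by backward induction.

Now fix $\theta$ and $z$, and put $x_s=\theta_s(z_s)$. The function $Q^{P,\theta}$ does not depend on $\omega$. For $m\ge1$, it depends on $g_m$ only at actions with $\mathrm{pass}=1$, $z_m\notin y$ and $B_\theta<0$. Such an action exists only if

$$\max\{\gamma,x_m\}<\tfrac12\min_{s<m}x_s.$$

By induction, the $i$-th label with this property has $\max\{\gamma,x_m\}<2^{-i}$. So there are at most $\log_2(1/\gamma)$ such labels.

Counting the choices of $z$, $\tilde g_0$ and the relevant $\tilde g_m$, each $\theta$ gives at most $|\mathbb F|^{T+\ell+\ell\log_2(1/\gamma)}$ distinct functions. These are $(1/\gamma)$-Lipschitz in $\theta$, and $\Theta$ has a $\gamma\rho$-net of size at most $(2/(\gamma\rho))^n$. As $T\le\ell$, this proves the bound for $\mathcal Q_3$. The same net covers $\mathcal Q_4$, and the constant classes have smaller covers still. ∎

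### A.5 Proof of Lemma 2

We first identify the greedy actions.

**Lemma 4.** Consider $Q^{P',\theta'}$, where $P'$ has password $z'$. Every greedy action submits $z'$ at the closed state and listens in branch C. At a query state with label $m$, it submits $(u,y)$ with

$$u_s=z'_s\text{ for all }s<m,\qquad z'_m\in y,\qquad y\supseteq\{\sigma:\theta'_m(\sigma)>4\gamma\}.$$

*Proof.* The first two claims are immediate. Skipping a query is suboptimal because (4) is positive.

Consider the bracket in (4). Any change of action moves $G/2$ by at most $3/4$. Correcting a wrong prefix of $u$ gains 1 from pass, so the prefix must be correct. Inserting $z'_m$ into $y$, with an eviction if the list is full, gains at least 2 from hit and loses at most 1 from the sum. So $z'_m\in y$, and hence $\mathrm{hint}=0$ in $P'$.

Suppose that $v=\max_{\sigma\notin y}\theta'_m(\sigma)>4\gamma$, and insert a maximizer. By (3), fewer than $1/\gamma$ symbols have $\theta'_m(\sigma)>2\gamma$, and this maximizer is one of them. A full list thus contains two symbols with $\theta'_m(\sigma)\le2\gamma$, and we may evict one that is not $z'_m$. The sum gains at least $v-2\gamma$, while $G/2$ loses at most $v/2$. This is a strict improvement, a contradiction. ∎

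**Three types of hypotheses.** Fix the true model $P$ and any reward $r=r_\theta$. Put $x_s=\theta_s(z_s)$, and recall that $s$ is heavy if $x_s>5\gamma$.

For each $f\in\mathcal Q$, fix a representation $f_3=Q^{P^f,\theta^f}$ and $f_4=r_{\vartheta^f}$. Let $z^f$ and $g^f_m$ be the password and polynomials of $P^f$, and set

$$\delta(f)=\|\theta^f-\vartheta^f\|_2+\|\vartheta^f-\theta\|_2.$$

We say that $f$ has:

- **type I** if $\delta(f)>\gamma^2$;
- **type II** if $\delta(f)\le\gamma^2$ and $z^f_s\ne z_s$ at some heavy position $s$;
- **type III** otherwise.

Let $f$ and $f'$ have the same type, and write $D=D_r(f,\pi_{f'})$ and $\delta=\delta(f)$. We will prove

$$\Delta_r(f)\le164\sqrt{dD}+124\gamma p\,\mathbf 1\{z^f\ne z\}.\tag{6}$$

**Terms common to all types.** The Bellman residuals of $f$ at steps 3 and 4 are $Q^{P^f,\theta^f}-Q^{P,\vartheta^f}$ and $r_{\vartheta^f}-r_\theta$. Under any policy, branch D gives

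$$D\ge\frac{\|\theta^f-\vartheta^f\|_2^2+\|\vartheta^f-\theta\|_2^2}{2n_0}\ge\frac{\delta^2}{4n_0}.\tag{7}$$

The prediction error $\Delta_r(f)$ is the sum of the expected residuals under $\pi_f$. The residuals at steps 1 and 2 are constants, each at most $\sqrt D$. Branch D contributes at most $\|\theta^f-\theta\|_1/n_0\le2\sqrt D$. Branch C contributes zero, because the predicted and realized rewards both have mean $3/4$. Hence

$$\Delta_r(f)\le4\sqrt D+p\,e_A+q\,e_B,\tag{8}$$

where $e_A,e_B\le1$ are the means of $f_3(s_3,a_3)-r_\theta(s_4,a_4)$ under $\pi_f$, given branch A or B.

**Type I.** By (2) and (7), $pe_A+qe_B\le2p\le2p\delta/\gamma^2\le4\sqrt{dD}$.

**Two facts for types II and III.** In both cases $\delta(f),\delta(f')\le\gamma^2$. The step-3 residual of $f$ is therefore within $2\gamma$ of $\Gamma=Q^{P^f,\theta}-Q^{P,\theta}$.

(i) By Lemma 4, the list that $\pi_{f'}$ submits at label $m$ contains every $\sigma$ with $\theta_m(\sigma)>5\gamma$.

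(ii) Consider a query state with $z_m\in S$ and $z^f_m\notin S$, and a list containing $z_m$ or $z^f_m$. Then hit lies in $\{0,2\}$ under $P$ and in $\{0,1\}$ under $P^f$, and it is not zero under both. Between the two models, pass differs by at most 1 and $G_\theta/2$ by at most $1/4$. So $|\Gamma|\ge(2-1-\frac14)/10$, and the residual has magnitude at least $1/20$.

**Type II.** Let $m$ be a heavy position with $z^f_m\ne z_m$. By (i), $\pi_{f'}$ lists $z_m$ at every query with label $m$. Thus (ii) applies with probability $q/(4T)=p^2/(4d)$. It follows that $D\ge p^2/(1600d)$, and $pe_A+qe_B\le2p\le80\sqrt{dD}$.

**Type III with $z^f=z$.** The policy $\pi_f$ reaches the goal in branch A, so $e_A=0$. In branch B it lists $z_m$, so it reaches the same menu under $P$ and $P^f$. It then selects the best map at $\vartheta^f$, which gives $e_B\le\delta/\gamma$. By (2) and (7), $qe_B\le2\sqrt{dD}$.

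**Type III with $z^f\ne z$.** Here $qe_B\le\gamma p$. Some position is not heavy. Let $m$ be the first one, and put $\underline x=\min_{s<m}x_s$. Both $z^f$ and $z^{f'}$ agree with $z$ before $m$.

At the closed state, $\pi_f$ obtains $J=\{s:z^f_s=z_s\}$. It selects a map whose value at $\theta$ is within $2\delta$ of the best. Therefore

$$e_A\le\min_{s\in J}x_s+3\gamma.$$

If $z^f_m=z_m$, this is at most $8\gamma$, and (6) follows.

Otherwise $e_A\le\underline x+3\gamma$, and $g^f_m-g_m$ is a nonzero polynomial of degree $\ell\le|\mathbb F|/2$. Consider the queries with label $m$ in which $z_m\in S$, $z^f_m\notin S$, and exactly one of $g_m(j),g^f_m(j)$ lies in $S'$. Their probability is at least

$$\frac qT\cdot\frac14\cdot\frac12\cdot\frac12=\frac{p^2}{16d}.$$

At these states, the action of $\pi_{f'}$ has $\mathrm{pass}=1$ in both $P$ and $P^f$. If its list contains $z_m$ or $z^f_m$, then (ii) applies. If not, hit is zero in both models and the hints differ, so (i) gives

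$$|\Gamma|=\frac{(-B_\theta)_+}{20}\ge\frac{\underline x/2-5\gamma}{20}.$$

In either case the residual has magnitude at least $\underline x/40-3\gamma$. Thus $D\ge\frac{p^2}{16d}(\underline x/40-3\gamma)_+^2$, which implies $p\underline x\le160\sqrt{dD}+120\gamma p$. Substituting into (8) completes the proof of (6).

**Conclusion.** Lemma 6 with $\zeta=124\gamma p$ gives the first claim of Lemma 2.

For the second, suppose $z^f\ne z$. Then $g^f_0-g_0$ is nonzero and has degree less than $|\mathbb F|/2$. With probability at least $q_0/4$, branch C produces a residual of magnitude $1/2$. Hence $D\ge q_0/16$, that is, $p\le4\sqrt{TdD}$. When $T\le\gamma^{-2}$, inequality (6) therefore gives $\Delta_r(f)\le660\sqrt{dD}$. Lemma 6 now applies with $\zeta=0$. ∎

### A.6 Proof of Lemma 3

In a uniformly random model, $z$, $\omega$ and the $\tilde g_m$ are independent and uniform. We may assume that the learner runs $K=\lfloor K_0\rfloor$ episodes. Append a test episode in which $\bar\pi$ is run and nature chooses branch A. The probability of reaching the goal in this episode is $\mathbb E\chi(\bar\pi)$.

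Nature's draws do not depend on the actions, so we sample them all in advance. The demonstrations are a function of these draws and $\omega$.

**The frontier.** Define a counter $t$, initially 1. Increase it by one as soon as $\ell$ queries with label $t$ have been completed since its last increase. This *frontier* depends only on nature's draws.

Let $\mathcal E$ be the event that the final frontier is at most $T$ and that the learner's episodes include at most $\ell$ broadcasts. Each episode counts toward an increase with probability at most $q/T$. By Markov's inequality,

$$\Pr(\mathcal E^c)\le\frac{Kq/T}{T\ell}+\frac{Kq_0}\ell\le\frac2{100}.$$

**A modified run.** Run the learner a second time with the same randomness. In this run, when the frontier is $t$, the environment treats every test $u_s=z_s$ or $z_s\in y$ with $s\ge t$ as false. The two runs coincide unless one of these suppressed tests, made in the modified run, is actually true.

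Fix a position $s$. Condition on nature's draws, assumed to lie in $\mathcal E$, on $\omega$, on the learner's randomness, and on $(z_{s'},g_{s'})$ for all $s'\in[T]\setminus\{s\}$.

While $t<s$, a query with label $s$ has $\mathrm{pass}=0$ and does not use $g_s$. While $t=s$, at most $\ell$ such queries occur. So, as long as $t\le s$, the modified run depends on the remaining unknowns only through at most $\ell$ values of $g_s$ and at most $\ell$ values of $g_0$. Nature's draws fix the evaluation points.

By polynomial interpolation, the values of $\tilde g_s$ at up to $\ell$ distinct points are independent and uniform, and the same holds for $\tilde g_0$. The joint law of the observed values is therefore the same for every $z_s$. Consequently, all guesses for $z_s$ made while $t\le s$ are independent of $z_s$.

Each episode makes at most $1/\gamma$ guesses per position. By (2), the probability that $\mathcal E$ holds and the runs differ is at most

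$$\frac{(K+1)T}{\gamma|\mathbb F|}\le\frac1{100}.$$

On $\mathcal E$, the modified run cannot reach the goal from the closed state, because position $T$ always fails.

**The door.** The state $\xi$ of the test episode has appeared earlier with probability at most $(N+K)/\Xi\le1/100$. If it is new, then $\omega(\xi)$ is uniform given the history, and the door opens with probability $1/100$.

Adding these probabilities gives $\mathbb E\chi(\bar\pi)\le5/100$. ∎

### A.7 Proof of Proposition 1

Use the parameter set $\Theta$ with $T=1$, $\gamma=1/100$ and an alphabet $\mathbb F$ of size $e^{\Theta(n)}$. Steps 1 and 2 offer no choice. With probability $1/2$, step 3 is a meter state. Otherwise it is a single state at which every action $\sigma\in\mathbb F$ leads to the menu $\{2/3\}$.

Keep $\mathcal Q_1,\mathcal Q_2,\mathcal Q_4$ as before, and index $\mathcal Q_3$ by pairs $(\theta',\sigma)$. The corresponding function equals the coordinates of $\theta'$ at meter states. At the other state, it equals $\max\{2/3,\theta'_1(\sigma)\}$ at action $\sigma$ and $2/3$ at all other actions. By (3), every $\theta'$ has a symbol with $\theta'_1(\sigma)\le2/3$, so completeness holds. A net of $\Theta$ gives the covering bound.

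Fix $r_\theta$ and define $\delta(f)$ as in Appendix A.5, so that (7) holds. We use three types.

- If $\delta(f)>0.1$, then $\Delta_r(f)\le1\le20\sqrt{nD}$.
- If $\delta(f)\le0.1$ and no action is raised above $2/3$, then $\Delta_r(f)\le4\sqrt D$, as in (8).
- Otherwise the raised action has $\theta_1(\sigma)>0.56$. By (3), all hypotheses of this type raise and play the same action. Its residual is then counted in $D$, so $\Delta_r(f)\le5\sqrt D$.

Lemma 6 now gives the bound on $d_{\rm fix}$.

For changing rewards, enumerate $\mathbb F$ as $\sigma_1,\dots,\sigma_K$. Let $r^k=f^k_4$ have parameter $e_{\sigma_k}$. Let $f^k_3$ have index $(e_{\sigma_k},\sigma_k)$, and let $f_2^k,f_1^k$ be its backups. Then $\Delta_{r^k}(f^k)=1/6$, while $D_{r^k}(f^k,\pi^i)=0$ for all $i<k$. Inequality (1) forces $K/6\le\sqrt{4d_{\rm chg}K}+4\eta K$, so $d_{\rm chg}=\Omega(|\mathbb F|)$. ∎

### A.8 Technical Lemmas

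**Lemma 5.** Let $|\mathbb F|\ge2$, let $1/\gamma$ be an integer, and put $L=\lceil12\gamma^{-1}\log|\mathbb F|\rceil$ and $b=2L/\gamma$. There are vectors $e_\sigma\in\{0,1\}^b$ for $\sigma\in\mathbb F$, each with $L$ ones, whose pairwise inner products are at most $\gamma L$.

*Proof.* Split the coordinates into $L$ groups of size $2/\gamma$. For each vector, place a one uniformly at random in each group. An inner product is binomial with mean $\gamma L/2$. By the Chernoff bound, it exceeds $\gamma L$ with probability at most $e^{-\gamma L/6}\le|\mathbb F|^{-2}$. A union bound over pairs completes the proof. ∎

**Lemma 6.** Let $H=4$ and $A\ge1$. Suppose that, for each $r\in\mathcal R$, we have $\Delta_r\le1$ and $\mathcal Q$ splits into three types such that

$$\Delta_r(f)\le\sqrt{A\,D_r(f,\pi_{f'})}+\zeta$$

whenever $f$ and $f'$ have the same type. Then $d_{\rm fix}(\eta)\le3A\log(e/\eta)$ for every $\eta\in(0,1]$ with $\eta\ge\zeta$.

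*Proof.* Take a sequence $f^1,\dots,f^K$, and put $a_k=(\Delta_r(f^k)-\zeta)_+\le1$. If $f^k$ is the $t$-th hypothesis of its type, then

$$(t-1)a_k^2\le A\sum_{i<k}D_r(f^k,\pi^i).$$

The first $\lceil\eta K\rceil$ hypotheses of each type contribute at most $3\eta K+3$ to $\sum_k a_k$. Over the others, the numbers $1/(t-1)$ sum to at most $3\log(e/\eta)$. By Cauchy–Schwarz,

$$\sum_k\Delta_r(f^k)\le\Big(3A\log(e/\eta)\sum_k\sum_{i<k}D_r(f^k,\pi^i)\Big)^{1/2}+3+(3\eta+\zeta)K.$$

This implies (1). ∎

The last lemma is a standard comparison between widths and entropy.

**Lemma 7.** If $\mathcal R$ is convex and $n>H\log_2\mathcal N_{\beta/(2n)}(\mathcal R)$, then $\mathcal R$ lies within sup distance $\beta$ of an affine space of dimension less than $n$.

*Proof.* Otherwise we can choose $r^0,\dots,r^n\in\mathcal R$, each at distance more than $\beta$ from the affine hull of its predecessors. The $2^n$ points $r^0+\frac1n\sum_{i\in U}(r^i-r^0)$, for $U\subseteq[n]$, lie in $\mathcal R$. Considering the last index at which two sets differ shows that these points are pairwise more than $\beta/n$ apart. But $\mathcal R$ has a $\beta/(2n)$-cover of size at most $\mathcal N_{\beta/(2n)}(\mathcal R)^H<2^n$, a contradiction. ∎
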